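\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\op{\Delta}
\def\hbeta{\hat{\beta}}
\def\tbeta{\tilde{\beta}}
\def\cB{\mathcal{B}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cU{\mathcal{U}}
\def\cX{\mathcal{X}}
\def\MSE{\mathrm{MSE}}
\def\df{\mathrm{df}}
\def\Var{\mathrm{Var}}
\def\dist{\mathrm{dist}}

\begin{document}

\title{Ideal Spatial Adaptation on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph trend filtering \citep{gtf} comes with a definition of piecewise
polynomials on a graph: signals whose graph differences of order $k+1$
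are sparse. We show that these signals can be estimated in polynomial
time nearly as well as if their knots were known, on every graph that
excludes a fixed minor, and in particular on every planar graph. For
each order $k$, our estimator satisfies an oracle inequality with
leading constant one and a polylogarithmic cost per knot. Nothing is
assumed about the degrees, the spectrum, or the placement of the knots.
The estimator soft-thresholds in a new orthonormal wavelet basis, which
is built from random walk loops. The excluded minor cannot be dropped:
for $k\geq1$, there are graphs on which shrinkage in any orthonormal
basis loses a power of the number of nodes.
\end{abstract}

\section{Introduction}

A standard benchmark for local adaptivity is the best piecewise
polynomial fit, with knots supplied by an oracle. On the line, Donoho
and Johnstone \citep{dj} showed that wavelet shrinkage meets this
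benchmark up to logarithmic factors. Wang, Sharpnack, Smola and
Tibshirani \citep{gtf} defined piecewise polynomials of order $k$ over a
graph, as the signals $\beta$ for which a graph difference
$\op^{(k+1)}\beta$ is sparse. Their estimator, graph trend filtering
(GTF), penalizes $\|\op^{(k+1)}\beta\|_1$, and their error bounds are
stated in terms of that norm. They leave open whether the oracle
benchmark can be met on a graph by an efficient method. We show that it
can, on all graphs with an excluded minor. There are three parts to the
result.

\begin{enumerate}
\item {\bf Ideal adaptation:} let $y\sim\cN(\beta_0,\sigma^2I)$ be
observed over a connected graph with $n$ nodes and no $K_h$ minor. For
every $k\geq0$ we give an estimator such that, for all $\beta_0\in\R^n$,
\begin{equation}
\label{eq:main}
\E\|\hbeta-\beta_0\|_2^2\leq\min_{\beta\in\R^n}\Big\{\|\beta-\beta_0\|_2^2
+C_k\,h^4(\log n)^{12}\,\sigma^2\big(\|\op^{(k+1)}\beta\|_0+1\big)\Big\}.
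\end{equation}

\item {\bf Computational efficiency:} the estimator is essentially
soft-thresholding in an orthonormal basis that depends only on the graph
and on $k$. The basis is found in randomized polynomial time, without an
embedding or a structural decomposition of the graph.

\item {\bf A dichotomy:} for $k\geq1$, a minor-closed family of graphs
has bases of this kind if and only if it is not the family of all graphs.
The case $k=0$ is different, since spanning tree wavelets
\citep{graphwave} work on every graph.
\end{enumerate}

As a motivating example, take the sparse Poisson model used in the
experiments of \citep{gtf}. Current enters and leaves a resistor network
at $s$ unknown nodes, and we observe the potentials with noise. If the
$s$ nodes were known, least squares would have average squared error
$\sigma^2s/n$. Since they are not, we face a sparse regression whose
design is the Green's function of the network, and whose columns can be
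almost collinear. Inequality \eqref{eq:main}, with $k=1$, says that on
any planar network this costs only a polylogarithmic factor, however the
sources are placed and however strong they are.

The paper is organized as follows. Section \ref{sec:setup} gives
definitions and related work. Section \ref{sec:properties} constructs the
basis, and Section \ref{sec:computation} explains how to compute it.
Section \ref{sec:examples} gives examples, including graphs with no good
basis. Section \ref{sec:theory} contains the error bounds, and Section
\ref{sec:discussion} a discussion. Proofs are in the Appendix. We write
$x_{-J}$ for the entries of $x$ outside $J$, $X^\dag$ for the
pseudoinverse, $e_v$ for a standard basis vector, and
$\MSE(\hbeta)=\E\|\hbeta-\beta_0\|_2^2/n$. The letters $c,C$ denote
positive constants that may change from line to line, and are universal
unless they carry a subscript.

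\section{Piecewise Polynomials on Graphs}
\label{sec:setup}

\subsection{Review: Graph Difference Operators}

Let $G=(V,E)$ be a connected simple graph with $V=\{1,\ldots n\}$,
$n\geq2$. We allow edge weights $w_e\in[1,w_{\max}]$, and put
\[
\omega=2nw_{\max}.
\]
Let $D$ be the incidence matrix, with row $\sqrt{w_e}(e_v-e_u)^\top$ for
the edge $e=(u,v)$, and let $L=D^\top D$ be the Laplacian. Its nonzero
eigenvalues lie in $[n^{-2},\omega]$. Following \citep{gtf}, define
\[
\op^{(k+1)}=\begin{cases}L^{(k+1)/2}&\text{for odd $k$},\\
DL^{k/2}&\text{for even $k$}.\end{cases}
\]
We call the nonzero entries of $\op^{(k+1)}\beta$ the {\it knots} of
$\beta$. Both parities can be handled through the power
$q=\lfloor k/2\rfloor+1$ of the Laplacian. Indeed $L^q$ is either
$\op^{(k+1)}$ or $D^\top\op^{(k+1)}$, so that
\begin{equation}
\label{eq:rep}
\beta=\bar\beta\one+\sum_{v\in V}\theta_v(L^\dag)^qe_v,
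\quad\text{where }\theta=L^q\beta\text{ has }
\|\theta\|_0\leq2\|\op^{(k+1)}\beta\|_0,
\end{equation}
and $\bar\beta$ is the mean of $\beta$.

The graph has a {\it $K_h$ minor} if it contains $h$ disjoint connected
sets of nodes, every two of which are joined by an edge. Planar graphs
have no $K_5$ minor.

\subsection{Chains versus Graphs}

By \eqref{eq:rep}, we want an orthonormal basis in which all $n$ vectors
$(L^\dag)^qe_v$ are sparse. On a chain, a signal with no knots in an
interval is a polynomial there, so it lies in a space of bounded
dimension. Wavelets orthogonal to this space see only nearby knots.

On a graph, a signal with $k=1$ and no knots in a region is harmonic
there. Such signals can have as many degrees of freedom as the region has
boundary nodes, which is of order $\sqrt n$ for a large region of a 2d
grid. We will instead show that the effect of {\it distant} knots on a
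region is extremely close to a space of polylogarithmic dimension. The
main task is to find a notion of distance for which this is true.

\subsection{Related Work}

Exhaustive search over knots gives an inequality like \eqref{eq:main} on
any graph, with a single logarithm and a larger leading constant
\citep{bm}, but takes exponential time. Among efficient methods, the
closest results concern $k=0$. These are the spanning tree wavelets of
Sharpnack, Krishnamurthy and Singh \citep{graphwave}, and the approximate
$\ell_0$ minimization of Fan and Guan \citep{fanguan}. Both rely on the
piecewise constant structure. Fan and Guan also show that GTF itself
cannot satisfy \eqref{eq:main}: on a chain with $k=0$, its worst-case MSE
over signals with $s\geq2$ knots is at least
$c\sigma^2\sqrt{s/n}/\log^5n$, for any fixed tuning parameter.

For $k\geq1$, univariate trend filtering has nearly parametric rates
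under spacing conditions on the knots \citep{glcs,ovdg}. Oracle
inequalities for penalized estimators on graphs \citep{hr,varma} involve
compatibility constants and column norms of $(\op^{(k+1)})^\dag$, and can
lose powers of $n$. Rates over $\ell_1$ balls are known on grids
\citep{lattice}. Decision trees adapt to ordinary polynomials on
rectangular pieces of a lattice \citep{cg}, which is a different class of
signals. Kelner et al.\ \citep{kkmr} use wavelet-like preconditioners for
sparse regression when the design has a dependency graph of small
treewidth, whereas planar graphs can have treewidth of order $\sqrt n$.
We know of no earlier efficient estimator satisfying \eqref{eq:main} over
planar graphs for any $k\geq1$.

Low-rank far fields underlie the fast multipole method \citep{fmm}, and
have been established for elliptic operators on Euclidean domains
\citep{bh,bebendorf}. From Bebendorf and Hackbusch \citep{bh} we take the
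idea of gaining a constant factor across each of many layers. Our passage
from nested spaces to wavelets is that of \citep{abcr,tw}. The relation
between loops and the Gaussian free field is due to Le Jan \citep{lejan}
and Lupu \citep{lupu}, and Lemma \ref{lem:coupling} is a version of
couplings in \citep{lw,lst}. Obtaining separators from crossings of flows
follows \citep{blr,matousek}, with a subdivision device that appears in
\citep{kl}. The random clustering is that of \citep{mpx}. The main new
ingredient is Theorem \ref{thm:loops}, which takes the place of Euclidean
geometry in the argument.

\section{Graph Wavelets and Their Properties}
\label{sec:properties}

We first establish a property of random walk loops that holds on all
graphs. With an excluded minor it yields a separator theorem for Green's
functions, and recursive separation then yields the basis.

\subsection{Random Walk Loops}

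Fix $t\in(0,1]$ and let $d_v=L_{vv}+t\leq\omega$. A {\it loop} is a
closed walk $\gamma=(v_0,v_1,\ldots v_j=v_0)$ in $G$ with $j\geq2$. Its
{\it mass} is
\[
\mu(\gamma)=\frac1{2j}\prod_{i=1}^j\frac{w_{v_{i-1}v_i}}{d_{v_i}}.
\]
The expansion $-\log\det(I-P)=\sum_j\mathrm{tr}(P^j)/j$, applied to
$P=(w_{uv}/d_v)_{u,v\in A}$, gives
\begin{equation}
\label{eq:logdet}
\mu\{\text{loops contained in }A\}
=\frac12\sum_{v\in A}\log d_v-\frac12\log\det(L+tI)_{AA}.
\end{equation}
In particular the total mass is at most $(n/2)\log(\omega/t)$. The
{\it loop soup} is the Poisson process with intensity $\mu$. Two loops
{\it meet} if they share a node, and the {\it clusters} of a collection
of loops are the connected components under this relation. Loops are
always counted with multiplicity.

\begin{lemma}
\label{lem:coupling}
The following procedure generates the loop soup. Draw
$\phi\sim\cN(0,(L+tI)^{-1})$. Replace each edge $e=(u,v)$ by $X_e$
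parallel copies, where given $\phi$ the $X_e$ are independent Poisson
variables with means $2w_e(\phi_u\phi_v)_+$. Choose uniformly a subset of
the copies in which all nodes have even degree. At each node, pair the
chosen copies uniformly at random, which splits them into closed trails.
Give each trail a uniform starting point and direction.
\end{lemma}

In this construction $\phi$ has constant sign on each cluster. Suppose
that one cluster were almost certain to dominate the soup. Its sign would
then divide the values of $\phi$ into two halves with very little
probability in between, which a Gaussian distribution does not permit.
The next lemma makes this precise.

\begin{lemma}
\label{lem:giant}
Let $\cU$ be any set of loops and let $a>0$. Consider the event that the
soup has fewer than $2a$ loops from $\cU$, and at least $a$ of them lie
in one cluster. This event fails with probability at least
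$c(t/\omega)^6$.
\end{lemma}

A family of loops with many mutual intersections would produce a dominant
cluster with overwhelming probability. Hence no such family exists.

\begin{theorem}
\label{thm:loops}
Let $\tau=C\log(\omega/t)$, for a large enough universal $C$. On any
graph $G$, every finite nonempty set $\cB$ of loops contains a loop
$\gamma$ with
\[
\mu\{\gamma'\in\cB:\gamma'\text{ meets }\gamma\}\leq\tau.
\]
\end{theorem}

The logarithm is necessary. The loops through a given node all meet, and
by \eqref{eq:logdet} their mass is at least $\frac12\log(1/(nt))$.

\subsection{Low-Rank Separators}

The mass of the loops that visit two sets of nodes controls the numerical
rank of the Green's function between them. On a graph with an excluded
minor, a large mass of loops joining far-flung nodes would have to cross
many times, contrary to Theorem \ref{thm:loops}. This leads to the
following result, in which $N_i$ plays the role of the nodes near $Q_i$.

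\begin{theorem}
\label{thm:separator}
Suppose that $G$ has no $K_h$ minor. Let $t,\delta\in(0,1]$, let $b\geq1$
be an integer, and let $Q\subseteq V$ have at least two nodes. There is a
random partition $Q=Q_1\cup Q_2$ with $|Q_i|\leq3|Q|/4$, together with
random sets $N_1,N_2\subseteq V$, such that:
\begin{enumerate}
\item $\P(v\in N_1\cap N_2)\leq\delta$ for every $v\in V$;
\item for $i=1,2$ and every $t'\geq t$, the block of $(L+t'I)^{-1}$ with
rows $Q_i$ and columns $V\setminus N_i$ is always within $2^{-b}/t$, in
operator norm, of a matrix of rank at most
\[
r=Ch^4b^3\delta^{-2}\log(\omega/t)\log^2n.
\]
\end{enumerate}
\end{theorem}

\subsection{The Wavelet Basis}

We apply Theorem \ref{thm:separator} recursively, starting from $Q=V$. On
each cell of the resulting tree, we take wavelets orthogonal to the
fields produced by all distant nodes. Since a node is near only a few
cells, its field has only a few coefficients of any consequence.

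\begin{theorem}
\label{thm:basis}
Suppose that $G$ has no $K_h$ minor, and let $q\geq1$ be an integer and
$\eta\in(0,1)$. There are an orthogonal matrix $W\in\R^{n\times n}$ with
first column $\one/\sqrt n$, and index sets $J_v\ni1$, $v\in V$, such that
\[
|J_v|\leq Ch^4q^8\log^4(\omega/\eta)\log^7n
\quad\text{and}\quad
\big\|\big(W^\top(L^\dag)^je_v\big)_{-J_v}\big\|_2\leq\eta,
\]
for all $v\in V$ and $j=1,\ldots q$.
\end{theorem}

Thus a piecewise polynomial with $s$ knots is described, to relative
accuracy any fixed power of $1/\omega$, by $(s+1)\,\mathrm{polylog}(\omega)$
wavelet coefficients.

\section{Computation}
\label{sec:computation}

The proofs are constructive. We work in real arithmetic, with standard
random variables and singular value decompositions available. The basis
is computed in three stages.

\begin{enumerate}
\item Draw $40n$ independent loop soups by Lemma \ref{lem:coupling}, with
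$t=\eta/(2q^2n^{2q+2})$. Each uses at most $n\omega/t$ edge copies in
expectation, and the even subset is drawn by linear algebra modulo 2.

\item Split cells recursively. Each split runs a greedy flow, in which
every breadth-first augmentation saturates a new node, loop, or pair of
nodes, followed by a clustering based on shortest paths.

\item Compute truncated singular value decompositions of the blocks in
Theorem \ref{thm:separator}, and orthogonalize along the tree.
\end{enumerate}

The procedure succeeds with probability at least $1/2$. The conclusion of
Theorem \ref{thm:basis} can be checked directly, so we repeat until it
holds. The expected running time is polynomial in $n^q\omega/\eta$. For
the value of $\eta$ used in Section \ref{sec:theory}, this is
$\omega^{O(k+1)}$. The cost is paid once per graph. Afterwards $W$ is
stored as one small orthogonal matrix per cell, and for fixed $h,k$,
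multiplication by $W$ or $W^\top$ takes $n\,\mathrm{polylog}(\omega)$
operations.

\section{Examples}
\label{sec:examples}

\subsection{Graphs with an Excluded Minor}

Theorem \ref{thm:basis} applies with $h=5$ to 2d grids, planar Delaunay
triangulations of arbitrary point sets, and adjacency graphs of connected
map regions that share a border. Weights may vary arbitrarily over a
polynomial range. It also applies to meshes on surfaces of bounded genus,
and to graphs of bounded treewidth. Adding an edge, or a node with any
set of neighbors, raises $h$ by at most one. So a planar network with a
few overpasses or a few hubs is covered too.

\subsection{Graphs with No Good Basis}

Call $\hbeta$ a {\it shrinkage estimator} in the basis $W$ if each entry
of $W^\top\hbeta$ lies between 0 and the corresponding entry of
$W^\top y$. This includes soft, hard and block thresholding with any
data-driven tuning. It also includes Laplacian smoothing, in the
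eigenbasis of $L$.

\begin{theorem}
\label{thm:nobasis}
For every $N\geq4$ there is a connected unweighted graph, with
$n\leq CN^6$ nodes and no $K_{2N+3}$ minor, that has the following
property. For every $k\geq1$ and every orthogonal $W$, there is a signal
$\beta_0$ with $\|\op^{(k+1)}\beta_0\|_0=2$ such that
\[
\|(W^\top\beta_0)_{-J}\|_2\geq\tfrac12\|\beta_0\|_2
\quad\text{whenever }|J|\leq N/12.
\]
If $\beta_0$ is scaled to have norm $\sigma\sqrt N$, then every shrinkage
estimator in $W$ has MSE at least $\sigma^2N/(80n)\geq c\sigma^2n^{-5/6}$.
\end{theorem}

A minor-closed family that omits some graph omits some $K_h$. Theorems
\ref{thm:basis} and \ref{thm:nobasis} therefore give the dichotomy stated
in the introduction. They also show that the factor $h^4$ in Theorem
\ref{thm:basis} cannot be replaced by a power of $h$ below one.

\section{Estimation Error Bounds}
\label{sec:theory}

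Throughout this section $y\sim\cN(\beta_0,\sigma^2I)$ with $\sigma$
known, and $G$ has no $K_h$ minor.

\subsection{An Oracle Inequality}

Fix $k\geq0$, let $q=\lfloor k/2\rfloor+1$, and set
\[
\lambda=4\sigma\sqrt{\log n},\qquad
\lambda_0=3\lambda\sqrt n\,\omega^q,\qquad
\eta=\frac1{6n^2\omega^q}.
\]
Take $W$ from Theorem \ref{thm:basis}. Let $\tilde\theta$ be $L^qy$ with
all entries of magnitude at most $\lambda_0$ set to zero, and define
\begin{equation}
\label{eq:estimator}
\tbeta=(L^\dag)^q\tilde\theta,\qquad
\hbeta=\tbeta+WS_\lambda\big(W^\top(y-\tbeta)\big),
\end{equation}
where $S_\lambda$ is entrywise soft-thresholding. The pilot $\tbeta$ only
removes knots so large that the approximation error $\eta$ would matter.
When there are none, \eqref{eq:estimator} is ordinary wavelet smoothing.

\begin{theorem}
\label{thm:oracle}
Let $\kappa=Ch^4(k+1)^{12}\log^{12}\omega$. For every $\beta_0\in\R^n$,
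the estimate \eqref{eq:estimator} satisfies
\[
\MSE(\hbeta)\leq\min_{\beta\in\R^n}\bigg\{\frac{\|\beta-\beta_0\|_2^2}{n}
+\kappa\sigma^2\,\frac{\|\op^{(k+1)}\beta\|_0+1}{n}\bigg\}.
\]
\end{theorem}

For odd $k$, this gives a direct comparison with graph trend filtering.
At any fixed tuning parameter, the GTF estimate $\hbeta^{\mathrm{gtf}}$
has degrees of freedom
$\df=\E\max\{\|\op^{(k+1)}\hbeta^{\mathrm{gtf}}\|_0,1\}$
\citep[Lemma 2]{gtf}. Bounding the minimum by its value at
$\hbeta^{\mathrm{gtf}}$ and taking expectations, we get
$\MSE(\hbeta)\leq\MSE(\hbeta^{\mathrm{gtf}})+2\kappa\sigma^2\df/n$ for
every signal.

\subsection{Minimax Consequences}

The rate for piecewise polynomials is optimal, up to the polylogarithmic
factor, on each individual graph.

\begin{corollary}
\label{cor:sparse}
Let $k\geq0$ and $1\leq s\leq n$. Over the class
$\{\beta_0:\|\op^{(k+1)}\beta_0\|_0\leq s\}$, the MSE of $\hbeta$ is at
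most $2\kappa\sigma^2s/n$, and the minimax MSE is at least
$c_h\sigma^2s/n$.
\end{corollary}

The same estimate, with no retuning, adapts to signals whose differences
are only approximately sparse.

\begin{corollary}
\label{cor:lp}
Let $k$ be odd. For every $p\in(0,1]$ and $\rho>0$, the class
$\mathcal{S}=\{\beta_0:\|\op^{(k+1)}\beta_0\|_p\leq\rho\}$ satisfies
\[
\sup_{\beta_0\in\mathcal{S}}\MSE(\hbeta)\leq C_p\,\kappa\log n\cdot
\inf_{\check\beta}\sup_{\beta_0\in\mathcal{S}}\MSE(\check\beta),
\]
where the infimum is over all estimators.
\end{corollary}

The case $p=1$ is the class studied in \citep{gtf}. For $p<1$ the class
is not convex. Zhang \citep{zhang} left open the efficient, nearly
minimax estimation of such classes for general designs, and the corollary
provides it for the designs arising here.

\section{Discussion}
\label{sec:discussion}

On graphs with an excluded minor, the piecewise polynomials of
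\citep{gtf} behave as they do on the line. One orthonormal basis
represents all of them sparsely, and thresholding in it nearly matches an
oracle. On general graphs no basis does this once $k\geq1$.

The exponent 12 in Theorem \ref{thm:oracle} is large and unlikely to be
sharp. The bound is informative only for very large graphs, and we make
no claim about practical performance. Theorem \ref{thm:nobasis} concerns
shrinkage in a basis, so it does not decide whether some other efficient
estimator satisfies an oracle inequality on all graphs. It would also be
useful to construct the basis in nearly linear time.

\appendix

\section{Proofs of Theoretical Results}

We use the Mecke formula \citep[Theorem 4.4]{lp}: for a Poisson process
$\cP$ with finite intensity $\nu$, the expected sum of
$f(x_1,\ldots x_j,\cP)$ over ordered tuples of distinct points of $\cP$
equals $\int\E f(x_1,\ldots x_j,\cP+\sum_i\delta_{x_i})\,d\nu^j$.

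\subsection{Proof of Lemma \ref{lem:coupling}}

Let $a_e=w_e|\phi_u\phi_v|$ for $e=(u,v)$. The density of $\phi$ is
proportional to $\exp(-\frac12\sum_vd_v\phi_v^2+\sum_ew_e\phi_u\phi_v)$.
So the joint density of $(\phi,X)$ is proportional to
\[
e^{-\sum_vd_v\phi_v^2/2}\prod_ee^{-a_e}\frac{(2a_e)^{X_e}}{X_e!}
\]
when the sign of $\phi$ is constant on each component of the multigraph
$X$, and is zero otherwise. If $X$ has $j$ components, summing over signs
gives a factor $2^j$, and $X$ has $2^{\sum_eX_e-n+j}$ even subsets.

Let $Y_e$ be the number of chosen copies of $e$. For $Y$ with all degrees
even, the density of $(|\phi|,X,Y)$ is therefore proportional to
\[
e^{-\sum_vd_v\phi_v^2/2}\prod_ee^{-a_e}\frac{a_e^{X_e}}{Y_e!(X_e-Y_e)!}.
\]
Summing over $X\geq Y$ turns the product into $\prod_ea_e^{Y_e}/Y_e!$.
Writing $2k_v$ for the degree of $v$ in $Y$ and integrating over
$|\phi|$, we find
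\[
\P(Y)\propto\prod_e\frac{w_e^{Y_e}}{Y_e!}\prod_v\frac{(2k_v-1)!!}{d_v^{k_v}}.
\]
Label the chosen copies of each edge. There are $\prod_v(2k_v-1)!!$
pairings, so each has probability proportional to
$\prod_e(w_e^{Y_e}/Y_e!)\prod_vd_v^{-k_v}$.

Now list the trails in uniformly random order. A pairing with $i$ trails,
of lengths $j_1,\ldots j_i$, has $i!\prod_l2j_l$ choices of order,
starting points and directions. A given list of loops
$(\gamma_1,\ldots\gamma_i)$ with edge counts $Y$ arises from exactly
$\prod_eY_e!$ combinations of a pairing and such a choice, one for each
assignment of labels to its steps. Its probability is thus proportional
to $\prod_l\mu(\gamma_l)/i!$. This is the law of the Poisson process with
intensity $\mu$, listed in random order. \qed

\subsection{Proof of Lemma \ref{lem:giant}}

Let $\xi$ be the failure probability. We may assume that $\xi\leq1/10$.
Generate the soup by Lemma \ref{lem:coupling}, and let $M_+$ and $M_-$
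count its loops from $\cU$ on which $\phi$ is positive and negative,
respectively. On the event in the lemma, exactly one of $M_+,M_-$ is at
least $a$.

No edge copy joins nodes of opposite signs, so $M_+$ and $M_-$ are
independent given $\phi$. Put $g(\phi)=\P(M_+\geq a\,|\,\phi)$ and
$\bar g(\phi)=g(-\phi)=\P(M_-\geq a\,|\,\phi)$. Then
$\E[g\bar g+(1-g)(1-\bar g)]\leq\xi$. The integrand is at least
$\min\{g,1-g\}$ and at least $|g+\bar g-1|$. Since $\E g=\E\bar g$,
\[
\E\min\{g,1-g\}\leq\xi,\qquad|\E g-1/2|\leq\xi/2.
\]
Let $f=3g^2-2g^3$. Both $|f-g|$ and $f(1-f)$ are at most $\min\{g,1-g\}$,
so
\[
\Var(f)=\E f\,(1-\E f)-\E[f(1-f)]\geq\tfrac14-\tfrac94\xi^2-\xi\geq\tfrac18.
\]

On the other hand, $g$ is the expectation of a fixed $[0,1]$-valued
function of independent Poisson variables with means
$2w_e(\phi_u)_+(\phi_v)_+$. Such an expectation is 1-Lipschitz in each
mean. Hence $g$ is locally Lipschitz, with
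$|\partial_ug|\leq2\sum_vw_{uv}|\phi_v|$ and
$\|\nabla g\|_2\leq2\omega\|\phi\|_2$ almost everywhere. The covariance
of $\phi$ is at most $I/t$, and $\E\|\phi\|_2^4\leq3n^2/t^2$. The
Gaussian Poincar\'e inequality and Cauchy--Schwarz give
\[
\frac18\leq\frac1t\,\E\|\nabla f\|_2^2
\leq\frac{144\omega^2}{t}\,\E\big[g^2(1-g)^2\|\phi\|_2^2\big]
\leq\frac{144\sqrt3\,n\omega^2}{t^2}\sqrt\xi.
\]
As $n\leq\omega$ and $t\leq1$, this proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:loops}}

Let $j\geq1$ be an integer, and suppose that every loop in $\cB$ meets
loops in $\cB$ of total mass at least $480j$. We show that
$j\leq C\log(\omega/t)$.

Let $\nu$ be $\mu/j$ restricted to $\cB$, and let $\cP$ be Poisson with
intensity $\nu$. For $z\in\cB$, let $\cU_z$ be the set of loops in $\cB$
that meet $z$, and let $u_z=\nu(\cU_z)\geq480$. For $x,y\in\cB$, let
$\pi(x,y)$ be the probability that $x$ and $y$ lie in different clusters
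of $\cP+\delta_x+\delta_y$. Let $\pi_z$ be the average of $\pi$ over
$\cU_z\times\cU_z$, with respect to $\nu\times\nu$.

\smallskip\noindent
{\bf Step 1: some $\pi_z$ is small.} Let $T$ be the sum of $1/u_z$ over
ordered triples $(z,x,y)$ of distinct points of $\cP$ such that $x,y$
both meet $z$, but lie in different clusters once $z$ is deleted. By the
Mecke formula,
\[
\E T=\int u_z\pi_z\,d\nu(z)\geq480\int\pi_z\,d\nu(z).
\]
Take a breadth-first spanning forest of the intersection graph of $\cP$.
Let $z$ have $n_z$ neighbors in this graph, of which $c_z$ are its
children. A neighbor that is not a child of $z$ is not a descendant of
$z$, so it is joined to the root by a path that avoids $z$. Hence in any
counted triple, $x$ or $y$ is a child of $z$. Therefore
\[
T\leq\sum_{z\in\cP}\frac{2c_zn_z}{u_z}
\leq\sum_{z\in\cP}\Big(4c_z+\frac{8(n_z-u_z)^2}{u_z}\Big),
\]
where we treated $n_z\leq2u_z$ and $n_z>2u_z$ separately. We have
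$\sum_zc_z\leq|\cP|$, and in the Mecke formula $n_z$ is Poisson with mean
$u_z$. So $\E T\leq12\nu(\cB)$, and some $z$ has $\pi_z\leq1/40$.

\smallskip\noindent
{\bf Step 2: a dominant cluster.} For this $z$, let $\cU=\cU_z$ and
$u=\mu(\cU)$, so that $480j\leq u\leq(\omega/t)^2$. Call $x,y\in\cU$
{\it partners} if $\pi(x,y)\leq1/2$, and call $x$ {\it central} if its
partners have $\mu$-mass at least $9u/10$. By Markov's inequality, at
most a fraction $1/20$ of pairs are not partners, and the central loops
have mass at least $u/2$.

The soup contains $j$ independent copies of $\cP$. By the Mecke formula,
the probability that two of its loops are partners in different clusters
is at most $u^22^{-j}$. The probability that it has no central loop is at
most $e^{-u/2}$. By Poisson tail bounds, the probability that one of its
central loops has fewer than $2u/3$ partners in the soup is at most
$ue^{-cu}$, and the probability that it has $4u/3$ or more loops from
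$\cU$ is at most $e^{-cu}$.

If none of these occurs, the event of Lemma \ref{lem:giant} holds with
$a=2u/3$. Thus $c(t/\omega)^6\leq C(\omega/t)^4e^{-cj}$, which gives the
bound on $j$. \qed

\subsection{Proof of Theorem \ref{thm:separator}}

Take $\tau\geq\log(\omega/t)\geq1$ from Theorem \ref{thm:loops}, and set
\[
R=40n,\qquad\ell=\lceil16b\delta^{-1}\log(2n)\rceil,\qquad F=200h^4\ell\tau.
\]
For disjoint $A,B\subseteq V$, let $\mu(A,B)$ be the mass of the loops
that visit both sets.

\smallskip\noindent
{\bf Step 1: a finite sample of loops.} Pool $R$ independent soups, and
let $\hat\mu$ give mass $1/R$ to each sampled loop. We claim that the
following both hold with probability at least $3/4$:
\begin{itemize}
\item[(i)] $\mu(A,B)\leq2\hat\mu(A,B)+1$ for all disjoint $A,B$;
\item[(ii)] the sampled loops can be ordered so that each meets at most
$2R\tau$ later ones.
\end{itemize}
A Poisson tail bound for each pair with $\mu(A,B)>1$ shows that (i) fails
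with probability at most $3^ne^{-R/8}<0.01$. For (ii), choose a finite set
of loops that contains the whole sample with probability at least $0.9$.
Order it by repeatedly removing the loop given by Theorem
\ref{thm:loops}. For any loop in this set, the number of sampled loops
that meet it and occupy the same or a later position is Poisson with mean
at most $R\tau$. By the Mecke formula, the expected number of sampled
loops for which there are more than $2R\tau$ such others is at most
$Rn\tau e^{-R\tau/3}<0.01$. This proves the claim. Fix a sample that
satisfies (i) and (ii).

\smallskip\noindent
{\bf Step 2: a greedy flow.} Give capacity 1 to each node of $V$,
capacity $1/R$ to each sampled loop, and capacity $F/|Q|^2$ to each
ordered pair in $Q\times Q$, including diagonal pairs. A {\it route} for
the pair $(u,v)$ consists of distinct nodes $u=v_0,\ldots v_j=v$, with
$0\leq j\leq\ell$, and at most $j$ sampled loops, such that any two
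consecutive nodes are adjacent in $G$ or lie on one of these loops. The
route {\it uses} its pair, the nodes $v_0,\ldots v_j$, and its loops. Its
{\it trace} consists of $v_0,\ldots v_j$ and all nodes on its loops, and
is connected in $G$.

As long as some route uses nothing that is saturated, send flow along it
until something it uses is saturated. This process terminates, with total
flow at most $F$. Let $Z$ be the set of saturated nodes. Then
$|Z|\leq(\ell+1)F$, and the saturated loops have $\hat\mu$-mass at most
$\ell F$.

Define a graph $H$ on $V$ as follows. Nodes in $Z$ are isolated. Two
nodes outside $Z$ are adjacent if they are adjacent in $G$ or lie on a
common unsaturated sampled loop. By (i),
\begin{equation}
\label{eq:cross}
\mu(A,B)\leq2\ell F+1\quad
\text{for disjoint $A,B\subseteq V\setminus Z$ with no edge of $H$ between them.}
\end{equation}
Write $\dist$ for distance in $H$, which may be infinite.

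\smallskip\noindent
{\bf Step 3: sets of small diameter are small.} We claim that a set
$T\subseteq Q$ with all pairwise distances at most $\ell$ has
$|T|\leq|Q|/2$. Suppose not. Then $|T|\geq2$, so $T$ avoids $Z$. Every
pair in $T\times T$ has a route whose nodes and loops are unsaturated, so
the pair itself is saturated. These pairs thus carry equal flows, with
total at least $F/4$.

Draw a route for these pairs with probability proportional to its flow.
Its endpoints are independent and uniform on $T$. It uses any given node
or loop with probability at most $4/F$ times the capacity. We bound in
two ways the probability $\pi$ that two independent such routes have
intersecting traces.

List the nodes first, and then the sampled loops in the order (ii). A
loop, together with the later loops that it meets, has total capacity at
most $2\tau+1$. The loops through a node all meet the earliest of them,
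so they obey the same bound. Hence any item in the list, together with
the later items that it meets, has capacity at most $2\tau+2\leq4\tau$.
If two traces intersect, then an item of one route meets the same or a
later item of the other. A route has at most $3\ell$ items, so
\[
\pi\leq2\cdot3\ell\cdot4\tau\cdot\frac4F<\frac1{2h^4}.
\]

Now replace each edge of $K_h$ by a path of three edges. Map the vertices
of the resulting graph to independent uniform nodes of $T$. For each of
its edges, independently draw a route conditional on the two endpoints.
Two edges without a common vertex receive independent routes with the law
above, and there are at most $2h^4$ such pairs of edges. By the bound on
$\pi$, there is an outcome in which all of these pairs have disjoint
traces.

In this outcome, let $V_i$ be the union of the traces of the edges at the
$i$th original vertex of $K_h$. The sets $V_1,\ldots V_h$ are connected
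and disjoint. The trace of the middle edge between $i$ and $j$ intersects
$V_i$ and $V_j$, and avoids every other $V_l$ and every other middle
trace. It contains a path from $V_i$ to $V_j$ whose interior avoids both.
So $G$ has a $K_h$ minor, a contradiction.

\smallskip\noindent
{\bf Step 4: the partition.} Let $\zeta_u$, $u\in V$, be independent
exponential variables with mean $\theta=8b/\delta$. Condition on
$\max_u\zeta_u\leq\theta\log(2n)$, an event of probability at least
$1/2$. Assign each node $v$ to the center $u$ that maximizes the score
$\zeta_u-\dist(u,v)$. A node is within $\theta\log(2n)$ of its center, so
by Step 3 each center receives at most half of $Q$. Add these groups of
nodes of $Q$ to $Q_1$ one at a time, until $|Q_1|\geq|Q|/4$, and let
$Q_2=Q\setminus Q_1$. Both parts have size at most $3|Q|/4$. Define
\[
N_i=\{v\in V:\dist(v,Q_i)<2b\}.
\]

Fix $v$. If its top score exceeds all its other scores by more than $4b$,
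then all nodes within $2b$ of $v$ have the same center, and
$v\notin N_1\cap N_2$. Before conditioning, the memoryless property shows
that the probability that $u$ wins by more than $4b$ is at least
$e^{-4b/\theta}$ times the probability that $u$ wins. Summing over $u$,
the margin is at most $4b$ with probability at most $4b/\theta=\delta/2$.
Conditioning at most doubles this, which proves part 1.

\smallskip\noindent
{\bf Step 5: the rank.} Fix $i$ and $t'\geq t$. Let $M$ be the principal
submatrix of $L+t'I$ on $V\setminus Z$, and let $\Sigma=M^{-1}$. By block
inversion, $(L+t'I)^{-1}$ differs from $\Sigma$, padded with zeros, by a
matrix of rank at most $|Z|$. Put
\[
A_j=\{v\notin Z:\dist(v,Q_i)\leq j\},\qquad
B_j=\{v\notin Z:\dist(v,Q_i)\geq j\}.
\]
It remains to approximate the block $\Sigma_{A_0B_{2b}}$.

Let $\psi\sim\cN(0,\Sigma)$. In the Hilbert space spanned by the random
variables $\psi_v$, let $\Pi_A$ project onto the span of
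$\{\psi_v:v\in A\}$. For disjoint $A,B$, the nonzero singular values
$\rho_l$ of $\Pi_B\Pi_A$ are the canonical correlations of $\psi_A$ and
$\psi_B$, and
\[
-\frac12\sum_l\log(1-\rho_l^2)
=\frac12\log\frac{\det\Sigma_{AA}\det\Sigma_{BB}}{\det\Sigma_{A\cup B,A\cup B}}
=\frac12\log\frac{\det M^{(A)}\det M^{(B)}}{\det M\det M^{(A\cup B)}}.
\]
Here $M^{(A)}$ is $M$ with the rows and columns in $A$ deleted, and we
used Jacobi's identity $\det\Sigma_{AA}=\det M^{(A)}/\det M$. By
\eqref{eq:logdet} and inclusion-exclusion, the right side is the mass,
with parameter $t'$, of the loops that avoid $Z$ and visit both $A$ and
$B$. Masses decrease with the parameter, so this is at most $\mu(A,B)$.
Each $\rho_l>1/2$ contributes more than $1/7$ to the left side. By
\eqref{eq:cross}, the operator
\[
T_j=\Pi_{B_{2j}}\Pi_{A_{2j-2}}
\]
is therefore the sum of an operator of rank at most $7(2\ell F+1)$ and an
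operator of norm at most $1/2$.

Since $H$ contains all edges of $G$ outside $Z$, the set $A_j\cap B_j$
separates the rest of $A_j$ from the rest of $B_j$ in $G-Z$. By the
Markov property of $\psi$, the range of $\Pi_{B_j}\Pi_{A_0}$ lies in the
span of $\{\psi_v:v\in A_j\cap B_j\}$, which $\Pi_{A_j}$ fixes. Hence
\[
T_{j+1}\Pi_{B_{2j}}\Pi_{A_0}=\Pi_{B_{2j+2}}\Pi_{B_{2j}}\Pi_{A_0}
=\Pi_{B_{2j+2}}\Pi_{A_0},
\]
and by induction $\Pi_{B_{2b}}\Pi_{A_0}=T_b\cdots T_1$. This product is
within $2^{-b}$ of an operator of rank at most $7b(2\ell F+1)$.

Finally, $\Sigma_{uv}=\langle\Pi_{B_{2b}}\Pi_{A_0}\psi_u,\psi_v\rangle$
for $u\in A_0$ and $v\in B_{2b}$, and the map $x\mapsto\sum_vx_v\psi_v$
has norm at most $t^{-1/2}$. So the block in part 2 is within $2^{-b}/t$
of a matrix of rank at most $|Z|+7b(2\ell F+1)\leq Ch^4b\ell^2\tau$. This
is at most $r$. \qed

\subsection{Proof of Theorem \ref{thm:basis}}

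Set
\[
t=\frac{\eta}{2q^2n^{2q+2}},\qquad
b=\Big\lceil\log_2\frac{2q\sqrt n}{\eta t^q}\Big\rceil,\qquad
m=\lceil\log_{4/3}n\rceil,\qquad\delta=\frac1{4m}.
\]
Then $\log(\omega/t)\leq Cq\log(\omega/\eta)$ and
$b\leq Cq^2\log(\omega/\eta)$, so the rank in Theorem
\ref{thm:separator} satisfies $r\leq Ch^4q^7\log^4(\omega/\eta)\log^4n$.

\smallskip\noindent
{\bf Step 1: the tree.} Starting from $V$, split cells by Theorem
\ref{thm:separator}, with independent randomness, until all cells are
singletons. The tree has depth at most $m$. Say that every node $v$ is
{\it near} the root, and that $v$ is near a child $Q_i$ of $Q$ if it is
near $Q$ and belongs to the set $N_i$ of that split.

Fix $v$. The cells that $v$ is near form a subtree. Let $Y$ be its number
of leaves, and let $1+u_j$ be the largest value of $\E(3/2)^Y$ when the
construction is started from a cell of size at most $(4/3)^j$. Then
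$u_0=1/2$. The node $v$ is near both children with probability at most
$\delta$, and given the split, the two recursions are independent. So
\[
1+u_{j+1}\leq(1-\delta)(1+u_j)+\delta(1+u_j)^2.
\]
Thus $u_{j+1}\leq(1+2\delta)u_j$ as long as $u_j\leq1$, and
$u_m\leq\sqrt e/2<1$. By Markov's inequality and a union bound, with
probability at least $3/4$ every node has $Y\leq\log_{3/2}(8n)$. Fix such
a tree. Each node is then near at most $C\log^2n$ cells.

\smallskip\noindent
{\bf Step 2: the basis.} For each cell $Q$ we define a space $U_Q$ of
vectors supported on $Q$. Let $U_V$ be the constants. For a child $Q_i$
of $Q$, let $U_{Q_i}$ be spanned by the restrictions to $Q_i$ of the
vectors in $U_Q$, and by the columns of the low-rank matrices in Theorem
\ref{thm:separator} for $t'=t,2t,\ldots qt$. Then $\dim U_Q\leq1+mqr$ and
$U_Q\subseteq U_{Q_1}\oplus U_{Q_2}$.

Let $W_Q$ be the orthogonal complement of $U_Q$ in
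$U_{Q_1}\oplus U_{Q_2}$. For a singleton cell, $U_Q$ contains all vectors
supported on $Q$. By induction up the tree, $\R^n$ is the orthogonal sum
of $U_V$ and the $n-1$ spaces $W_Q$. Let $W$ collect orthonormal bases of
these spaces. Let $J_v$ index the constant vector and the bases of those
$W_Q$ for which $v$ is near $Q$. Then $|J_v|\leq Cmqr\log^2n$, as
required.

\smallskip\noindent
{\bf Step 3: resolvents.} Let $g=(L+itI)^{-1}e_v$ with $1\leq i\leq q$,
and suppose that $v$ is not near $Q$. Let $Q'\supseteq Q$ be the first
cell on the path from the root to $Q$ that $v$ is not near. The
restriction of $g$ to $Q'$ is within $2^{-b}/t$ of $U_{Q'}$. So its
restriction to $Q$ is within $2^{-b}/t$ of $U_Q$, and its projection onto
$W_Q$ has norm at most $2^{-b}/t$. Summing squares over cells,
\begin{equation}
\label{eq:resolvent}
\|(W^\top g)_{-J_v}\|_2\leq\sqrt n\,2^{-b}/t.
\end{equation}

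\smallskip\noindent
{\bf Step 4: powers.} For $j\leq q$ and $x\geq n^{-2}$,
\[
0\leq x^{-j}-\prod_{i=1}^j\frac1{x+it}\leq x^{-j}\sum_{i=1}^j\frac{it}x\leq\frac\eta2.
\]
By partial fractions, the product equals $\sum_{i\leq j}a_i/(x+it)$, with
$|a_i|\leq t^{1-q}$. Hence $(L^\dag)^je_v$ is the sum of
$\sum_ia_i(L+itI)^{-1}e_v$, a constant vector, and a vector of norm at
most $\eta/2$. By \eqref{eq:resolvent}, its coefficients outside $J_v$
have norm at most $q\sqrt n\,2^{-b}t^{-q}+\eta/2\leq\eta$. \qed

\subsection{Proof of Theorem \ref{thm:nobasis}}

There is a multiset in $\{-1,1\}^N$, of size at most $CN^2$, whose
uniform distribution has unbiased and 4-wise independent coordinates
\citep{abi}. Let $\cX$ consist of this multiset and a negated copy of it,
and let $S=|\cX|$. The coordinates are orthogonal functions on $\cX$, so
$S\geq N$. Put $B=200NS^2$.

The graph has $2N$ hubs $(i,\pm)$, each with $B$ leaves attached. For
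each $x\in\cX$ it has a node $v_x$ adjacent to the $N$ hubs $(i,x_i)$,
and a node $u_x$ adjacent only to $v_x$. It is connected and has at most
$CN^6$ nodes. Deleting the hubs leaves a forest, so it has no $K_{2N+3}$
minor.

Let $j=\lceil k/2\rceil\geq1$, $\xi_x=e_{u_x}-e_{u_{-x}}$, and
$\beta_x=(L^\dag)^j\xi_x$. Then $\op^{(k+1)}\beta_x$ is $\xi_x$ or
$D\xi_x$, and has two nonzero entries.

\smallskip\noindent
{\bf Step 1: $\beta_x$ is nearly linear in $x$.} For each $i$, define four
unit vectors:
\begin{itemize}
\item $a_i$ equals $\pm1/\sqrt{2B}$ on the leaves of $(i,\pm)$;
\item $b_i$ equals $\pm1/\sqrt2$ at the hubs $(i,\pm)$;
\item $c_i$ equals $x_i/\sqrt S$ at each $v_x$;
\item $p_i$ equals $x_i/\sqrt S$ at each $u_x$.
\end{itemize}
Each is zero elsewhere. These $4N$ vectors are orthonormal and orthogonal
to $\one$. The span of $a_i,b_i,c_i,p_i$ is invariant under $L$, which
acts on it by
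\[
\begin{bmatrix}
1&-\sqrt B&0&0\\
-\sqrt B&B+S/2&-\sqrt{S/2}&0\\
0&-\sqrt{S/2}&N+1&-1\\
0&0&-1&1
\end{bmatrix}.
\]
In these coordinates $L^\dag p_i=(\sqrt{2B/S},\sqrt{2/S},1,N)/(N-1)$,
which has norm at least $20\sqrt{S/N}$. The vectors $g_i=(L^\dag)^jp_i$
are orthogonal and have a common norm. By Jensen's inequality in the
spectral decomposition, this norm is at least $(20\sqrt{S/N})^j$.

Next consider the vectors supported on the nodes $v_x,u_x$ whose values
on each of these two layers are odd in $x$ and orthogonal to all the
coordinates $x_i$. They also form an invariant space. On it, $L$ acts by
$\left[\begin{smallmatrix}N+1&-1\\-1&1\end{smallmatrix}\right]$, whose
eigenvalues are at least $1/2$. The vector
$\xi_x-(2/\sqrt S)\sum_ix_ip_i$ lies in this space and has norm at most
$\sqrt2$. Therefore, with $f_i=g_i/\|g_i\|_2$,
\[
\beta_x=\alpha f(x)+r_x,\qquad f(x)=\frac1{\sqrt N}\sum_ix_if_i,
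\]
where $\alpha=2\sqrt{N/S}\,\|g_1\|_2\geq2\cdot20^j$ and
$\|r_x\|_2\leq2^j\sqrt2\leq\alpha/10$.

\smallskip\noindent
{\bf Step 2: some $\beta_x$ is not sparse.} Let $x$ be uniform on $\cX$.
For a column $w$ of $W$, 4-wise independence gives
\[
\E(w^\top f(x))^4\leq\frac3{N^2}\Big(\sum_i(w^\top f_i)^2\Big)^2
\leq\frac3{N^2}\sum_i(w^\top f_i)^2.
\]
Summing over columns, some $x$ has $\|W^\top f(x)\|_4^4\leq3/N$. By
Cauchy--Schwarz, any $N/12$ or fewer coefficients carry at most half the
squared norm of this unit vector. So for $|J|\leq N/12$,
\[
\|(W^\top\beta_x)_{-J}\|_2\geq\Big(\frac1{\sqrt2}-\frac1{10}\Big)\alpha
\geq\frac12\|\beta_x\|_2.
\]

\smallskip\noindent
{\bf Step 3: the risk.} Scale $\beta_x$ to get $\beta_0$ of norm
$\sigma\sqrt N$, and let $\theta=W^\top\beta_0$. Either more than $N/12$
entries of $\theta$ exceed $\sigma$ in magnitude, or the remaining entries
have squared norm at least $N\sigma^2/4$. In both cases
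$\sum_l\min\{\theta_l^2,\sigma^2\}\geq N\sigma^2/12$. With probability at
least $0.15$, the noise in coordinate $l$ has magnitude at least $\sigma$
and sign opposite to that of $\theta_l$. A shrinkage estimator then errs
by at least $\min\{|\theta_l|,\sigma\}$ in that coordinate. Summing over
$l$ proves the bound. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

Write $y=\beta_0+\epsilon$. We always have
$\|\hbeta-y\|_2\leq\lambda\sqrt n$. The event
$\|W^\top\epsilon\|_\infty>\lambda$ has probability at most $2n^{-7}$, so
by Cauchy--Schwarz it contributes at most $C\sigma^2$ to
$\E\|\hbeta-\beta_0\|_2^2$. Assume from now on that
$\|W^\top\epsilon\|_\infty\leq\lambda$, so that
$\|\epsilon\|_2\leq\lambda\sqrt n$. Fix $\beta$, and let
$\rho=\|\beta-\beta_0\|_2$.

\smallskip\noindent
{\bf Case 1.} If $\rho\geq2\lambda\sqrt n$, then
$\|\hbeta-\beta_0\|_2\leq2\lambda\sqrt n\leq\rho$.

\smallskip\noindent
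{\bf Case 2.} Otherwise $\|y-\beta\|_2\leq3\lambda\sqrt n$. With
$\theta=L^q\beta$, this gives $\|L^qy-\theta\|_\infty\leq\lambda_0$. Hence
$\tilde\theta$ vanishes outside the support $A$ of $\theta$, and
$\|\theta-\tilde\theta\|_\infty\leq2\lambda_0$. Let
$J=\{1\}\cup\bigcup_{v\in A}J_v$. By \eqref{eq:rep} and Theorem
\ref{thm:basis},
\[
\|(W^\top(\beta-\tbeta))_{-J}\|_2\leq2\lambda_0n\eta=\lambda/\sqrt n.
\]
For real numbers $\alpha,z$ with $|z|\leq\lambda$, we have
$|S_\lambda(\alpha+z)-\alpha|\leq\min\{|\alpha|,2\lambda\}$. Apply this to
the entries of $W^\top(\beta_0-\tbeta)$ and $W^\top\epsilon$. The
inequality is deterministic, so the dependence of $\tbeta$ on $\epsilon$
does not matter. We obtain
\[
\|\hbeta-\beta_0\|_2^2\leq4\lambda^2|J|+(\rho+\lambda/\sqrt n)^2
\leq\rho^2+9\lambda^2|J|.
\]
Since $\log(\omega/\eta)\leq Cq\log\omega$ and
$|A|\leq2\|\op^{(k+1)}\beta\|_0$, we have
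\[
|J|\leq Ch^4q^{12}\log^{11}\omega\cdot\big(\|\op^{(k+1)}\beta\|_0+1\big).
\]
Taking expectations and minimizing over $\beta$ completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:sparse}}

For the upper bound, take $\beta=\beta_0$ in Theorem \ref{thm:oracle}. For
the lower bound, a subspace of dimension $j$ has minimax MSE
$\sigma^2j/n$, so it suffices to find a large subspace in the class. For
odd $k$, the signals with knots in a fixed set of $s$ nodes form a
subspace of dimension $s$.

For even $k$, the signals with knots in a fixed set of edges form a
subspace whose dimension is the number of components left by deleting
those edges \citep[Lemma 1]{gtf}. A graph with no $K_h$ minor has average
degree at most some $C_h\geq1$ \citep{mader}, so at least $n/2$ nodes have
degree at most $2C_h$. Isolating $j=\lfloor s/(2C_h)\rfloor$ of them
deletes at most $s$ edges, and leaves at least $j+1\geq s/(2C_h)$
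components. \qed

\subsection{Proof of Corollary \ref{cor:lp}}

Here $\op^{(k+1)}=L^q$. Let $X$ have columns $x_v=(L^\dag)^q(e_v-e_1)$, so
that $L^qX\theta=\theta-(\one^\top\theta)e_1$. Every
$\beta_0\in\mathcal{S}$ is a constant vector plus $X\theta$, with
$\|\theta\|_p\leq\rho$. Conversely, $X\theta\in\mathcal{S}$ whenever
$\|\theta\|_p\leq2^{-1/p}\rho$.

Let $a_j$ be the minimum, over subspaces of dimension $j$, of the largest
distance from a column of $X$ to the subspace. Let $R^*$ be $n$ times the
minimax MSE over $\mathcal{S}$. Theorem 11 of \citep{zhang}, applied to
the image under $X$ of the $\ell_p$ ball of radius $2^{-1/p}\rho$, states
that
\[
R^*\geq c_p\min\{j\sigma^2,\;j^{1-2/p}\rho^2a_j^2\},\qquad j=1,\ldots n.
\]
Also $R^*\geq\sigma^2$, as $\mathcal{S}$ contains the constants. Let
$j\geq1$ be smallest with $j^{1-2/p}\rho^2a_j^2\leq j\sigma^2$. It exists
because $a_n=0$. Using the display at $j-1$ when $j\geq2$, we get
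$j\sigma^2\leq C_pR^*$.

Any matrix has a set of at most $2j$ columns such that projecting onto
their span leaves at most twice the squared Frobenius error of the best
rank $j$ approximation \citep{gs}. So at least half the columns of $X$
are within $2a_j$ of the span of some $2j$ columns. Repeating this on the
remaining columns, we find $Cj\log n$ columns whose span is within $2a_j$
of every column. Let $\Pi$ project onto this span.

Given $\theta$ with $\|\theta\|_p\leq\rho$, let $\theta'$ be $\theta$ with
its $j$ largest entries in magnitude set to zero. Then
$\|\theta'\|_1\leq j^{1-1/p}\rho$. If $\theta'\neq0$, average $j$
independent vectors $\|\theta'\|_1\mathrm{sign}(\theta'_v)e_v$, with $v$
drawn in proportion to $|\theta'_v|$ (Maurey's argument). Computing the
variance shows that there is a $j$-sparse $\theta''$ with
\[
\|(I-\Pi)X(\theta'-\theta'')\|_2^2\leq4a_j^2\|\theta'\|_1^2/j\leq4j\sigma^2.
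\]
Thus every $\beta_0\in\mathcal{S}$ is within $2\sigma\sqrt j$ of a constant
vector plus a combination of $Cj\log n$ columns of $X$. Such a signal has
at most $Cj\log n$ knots. Theorem \ref{thm:oracle} now gives
$n\,\MSE(\hbeta)\leq C\kappa j\sigma^2\log n\leq C_p\kappa R^*\log n$. \qed

\end{document}
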